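# A Flatness Lemma for Cubic and Homogeneous Integer Minimization in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Hildebrand, Weismantel and Zemmer proved that a cubic polynomial can be minimized in polynomial time over the integer points of a rational polyhedron in the plane. They proved the same for homogeneous polynomials of fixed degree on bounded polyhedra, and showed that on unbounded ones a homogeneous quartic may have only exponentially long minimizers. We give a short proof of all three statements. Both algorithms come from one elementary flatness lemma for functions whose graph over a segment never has the shape of a W. No integer programming algorithm is used as a subroutine.

## 1 Polynomial IP

We study the problem

$$\min\{f(z): z\in P\cap\mathbb Z^2\},\qquad P=\{z\in\mathbb R^2: Az\le b\},\tag{1}$$

where $A$ and $b$ are integral and $f\in\mathbb Z[x,y]$ has degree $d$.

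- **Complexity.** The input is $A$, $b$ and the coefficients of $f$, written in binary. An object is *small* if its encoding length is bounded by a fixed polynomial in the input length.
- **Fixed.** The degree $d$ is a constant.
- **Output.** To *solve* (1) is to report infeasibility, return a minimizer, or return $p\in P\cap\mathbb Z^2$ and $v\in\operatorname{rec}(P)\cap\mathbb Z^2$ with $f(p+tv)\to-\infty$ as $t\to\infty$.

### Other complexity results

**Negative.** Problem (1) is NP-hard for $d=4$, even for bounded $P$ [6]. In three variables, cubic minimization over unbounded polyhedra is NP-hard [3, 14].

**Positive.** In fixed dimension, polynomial algorithms exist for linear objectives [12] and quasi-convex polynomials [10], and for quasi-concave polynomials on polytopes via the integer hull [5]. In the plane, quadratics were settled in [8], and cubic and homogeneous polynomials in [7].

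More recently, Ari and Hildebrand [2] solved the bounded cubic problem in every fixed dimension (we rely on the statement of their result in [3]). Ari, Del Pia and Hildebrand [3] added an unboundedness test and conditions under which small minimizers exist.

## 2 Main Results

**Theorem 1 (Del Pia, Hildebrand, Weismantel, Zemmer [7]).**

1. *Problem (1) can be solved in polynomial time if $d\le3$.*
2. *It can be solved in polynomial time if $d$ is fixed, $P$ is bounded, and $f$ is homogeneous or a translate of a homogeneous polynomial. The translation need not be given.*
3. *For each $k\ge1$ there is an instance of size $O(k)$, with $f$ homogeneous of degree 4 and $P$ unbounded, that has minimizers but none with fewer than $2^{k-1}$ bits.*

**Definition.** A function $f$ is *W-free* on a convex set $P$ if there are no five collinear points $z_1,\dots,z_5\in P$, in this order on their line, with

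$$\max\{f(z_2),f(z_4)\}<\min\{f(z_1),f(z_3),f(z_5)\}.$$

Quasi-convex functions are W-free (consider $z_2,z_3,z_4$), and so are quasi-concave functions (consider $z_1,z_2,z_3$). We derive parts 1 and 2 from the following theorem.

**Theorem 2 (W-free minimization).** *If $d$ is fixed, $P$ is bounded, and $f$ is W-free on $P$, then (1) can be solved in polynomial time.*

**Comparison.** The proof in [7] divides each cubic sublevel set into convex and reverse-convex pieces. This takes four cases according to the degree in $y$, the computation of asymptotes and inflection points, and an approximate rotation. The pieces are then passed to the Khachiyan–Porkolab algorithm or to integer hull enumeration. The newer route [2, 3] reaches higher dimensions, but it concerns degree at most three, and its unboundedness test calls an algorithm for indefinite integer quadratic programming.

Here the level curve is never analyzed, and none of these algorithms is needed. A single loop handles convex, concave and cubic objectives. For unbounded $P$, one comparison of monomials replaces the case analysis of [7].

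**Credit.** Several ideas are borrowed.

- From [7] we take the use of the fact that a line meets a cubic curve at most three times, the division into sectors, the rationality of zero directions, and the use of a Pell equation.
- The cells of Lemma 4 are the reflecting sets of [5], in the refined form used in [9]; see also [1, 2].
- The alternative "flat or feasible" is Lenstra's [12], and our loop is Lagrange–Gauss reduction.
- The decomposition into orthants in Section 6 is standard and also appears in [3].

To our knowledge, Lemma 6 and Theorem 2 are new.

For part 3, the example in [7] relies on a theorem of Lagarias [11]. With powers of 2 in place of powers of 5, a classical descent suffices.

**Proof of Theorem 1, part 3.** Let $N_k=2\cdot4^k$, $f=(x^2-N_ky^2)^2$ and $P=\{x,y\ge1\}$. As $N_k$ is not a square, $f\ge1$ at feasible points, with equality exactly at the positive solutions of

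$$x^2-N_ky^2=\pm1.\tag{$E_k$}$$

The pair $(1,1)$ solves $(E_0)$. If $(\xi,\eta)$ solves $(E_{k-1})$, then $(\xi^2+N_{k-1}\eta^2,\ \xi\eta)$ solves $(E_k)$. So the optimal value is 1.

Conversely, let $(x,y)$ be a positive solution of $(E_k)$ with $k\ge1$. Reducing modulo 4 shows that the sign is $+$ and that $x=2m+1$, so $m(m+1)=N_{k-1}y^2$. By coprimality, $\{m,m+1\}=\{\xi^2,N_{k-1}\eta^2\}$ for some integers $\xi,\eta\geq 1$. Thus $(\xi,\eta)$ solves $(E_{k-1})$, and $x=\xi^2+N_{k-1}\eta^2\ge\xi^2+2$. Induction gives $x\ge3^{2^{k-1}}$. ∎

## 3 Tools

Apart from textbook facts on rational polyhedra and continued fractions [13], we use only quantifier elimination and root isolation in fixed dimension.

**Fact 3 (Real algebra [4, Chapters 10, 11, 14]).** *Let $T\subseteq\mathbb R$ be defined by a first-order formula over the reals with a fixed number of variables and rational polynomials of fixed degree. Then $T$ can be computed in polynomial time as a finite union of points and intervals. The finite endpoints are roots of integer polynomials of bounded degree and polynomial size.*

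In particular, the finite endpoints have absolute value at most $2^{\mathrm{poly}}$. In polynomial time we can approximate them, find an integer in $T$ if there is one, and find a rational in $T$ if $T$ has an interior point.

### Cells

**Lemma 4 (Cells).** *If $P$ is bounded, we can compute in polynomial time a list of rational polytopes $Q$ that cover $P\cap\mathbb Z^2$ and satisfy $Q+13(Q-Q)\subseteq P$.*

*Proof.* We may assume that $P\neq\emptyset$ and that $A$ has no zero row. Let $s_i(z)=b_i-A_iz$ be the slacks and let $\rho=14/13$. Choose a polynomially bounded $L$ such that $\rho^L$ exceeds every slack on $P$.

The lines $s_i=0$ and $s_i=\rho^j$, for $0\le j\le L$, cut the plane into polynomially many relatively open faces. List the closures of the faces in $P$ on which no slack lies in $(0,1)$. These cover $P\cap\mathbb Z^2$, since integer points have integer slacks.

On a listed $Q$, each $s_i$ stays in an interval $[\alpha,\rho\alpha]$ with $\alpha\ge0$. Hence $s_i\ge\alpha-13(\rho-1)\alpha=0$ on $Q+13(Q-Q)$. ∎

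### Flatness

For the rest of this section, $P$ is bounded and $f$ is W-free on $P$. Fix an integer $\omega$ and a cell $Q$, and put

$$S=\{z\in P: f(z)\le\omega\},\qquad X=S\cap Q.$$

Let $Q_0,Q_1,Q_2,Q_3$ be the sets $Q+\lambda(Q-Q)$ for $\lambda=0,1,4,13$. They are convex, nested and contained in $P$. Each step replaces $\lambda$ by $3\lambda+1$, so $2u-v\in Q_{i+1}$ whenever $u,v\in Q_i$.

**Lemma 5 (Three segments).** *If $u,v\in S\cap Q_i$ with $i\le2$, then $S\cap Q_{i+1}$ contains one of the segments*

$$[2u-v,\,u],\qquad[u,\,v],\qquad[v,\,2v-u].$$

*Proof.* All three lie in $Q_{i+1}\subseteq P$. If each had a point with $f>\omega$, these three points together with $u$ and $v$ would form a W. ∎

We call the $y$-coordinate of a point its *height*.

**Lemma 6 (Flatness).** *Suppose that $S$ has no integer point. Let $u$ and $v$ be a lowest and a highest point of $X$, and suppose that their heights differ by $w\ge12$. Then every $c\in X$ has horizontal distance less than $24$ from the line $uv$.*

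*Proof.* Let $D>0$ be this distance, and put $\ell=w/6\ge2$.

*Claim.* The set $S\cap Q_2$ contains two segments that start at a common point, end at a common height at least $\ell$ above or below it, and have their ends at least $D/12$ apart.

The claim is unaffected by translations, horizontal shears and reflections in the axes. So in proving it we may take the line $uv$ to be $x=0$, and $c=(D,0)$.

By Lemma 5, $S\cap Q_1$ contains a segment $\sigma$ of this line of length $6\ell$, on which $|y|\le2w=12\ell$. At least half of $\sigma$ lies on one side of $y=0$, say above. Hence $\sigma$ contains points

$$p=(0,h),\qquad p'=(0,h+\ell),\qquad \ell\le h<h+\ell\le12\ell,$$

and extends at least $\ell$ from each of them in both directions. Apply Lemma 5 to $c,p$ and to $c,p'$. There are two possibilities.

- *For some $q\in\{p,p'\}$, the set $S\cap Q_2$ contains $[c,q]$ or $[q,2q-c]$.* Starting at $q$, follow this segment and $\sigma$ through a height of $\ell$. The ends are $D\ell/h$ or $D\ell/(h+\ell)$ apart, which is at least $D/12$.
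- *The set $S\cap Q_2$ contains both $[c,2c-p]$ and $[c,2c-p']$.* Starting at $c$, follow both down to height $-h$. The ends are $D-Dh/(h+\ell)=D\ell/(h+\ell)\ge D/12$ apart.

This proves the claim.

Return to the original coordinates. The far halves of the two segments span a height of at least 1. So they meet some line $y=j$ with $j\in\mathbb Z$, in two points of $S\cap Q_2$ that are at least $D/24$ apart. If $D\ge24$, Lemma 5 gives a closed segment of length at least 1 on this line inside $S$. Such a segment contains an integer point, a contradiction. ∎

### From flatness to optimization

**Proof of Theorem 2.** For a linear function $g$, write $\operatorname{wd}(g)=\max_Xg-\min_Xg$. Run the following loop on each cell.

1. If $X=\emptyset$ or $\operatorname{wd}(y)\le200$, search the at most 201 lines $y=j\in\mathbb Z$ that can meet $X$. Answer *yes* if $X$ has an integer point, and *no* otherwise.
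2. Otherwise, look for $k\in\mathbb Z$ with $\operatorname{wd}(x-ky)\le\frac34\operatorname{wd}(y)$. If there is none, answer *yes*.
3. Otherwise, replace the coordinates $(x,y)$ by $(y,\,x-ky)$ and return to step 1.

*Correctness.* Step 3 is unimodular, so it preserves the lattice and all our hypotheses. Suppose that $S$ has no integer point and that we reach step 2, with $w=\operatorname{wd}(y)>200$. Write the line of Lemma 6 as $x=\alpha y+\beta$, and let $k$ be an integer nearest to $\alpha$. Then

$$\operatorname{wd}(x-ky)\le\operatorname{wd}(x-\alpha y)+|\alpha-k|\,w\le48+\tfrac w2\le\tfrac34w,$$

so step 2 finds some $k$. Thus *yes* implies that $S$ has an integer point, while *no* implies that $X$ has none. Since the cells cover $P\cap\mathbb Z^2$, the set $S$ has an integer point if and only if some cell answers *yes*.

*Running time.* Every test concerns a set of reals defined with a fixed number of variables, so Fact 3 applies. For example, step 2 asks for an integer $k$ such that

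$$\exists z_1,z_2\in X\ \ \forall z_3,z_4\in X:\quad (x-ky)(z_3-z_4)\le\tfrac34\,y(z_1-z_2).$$

Let $\Delta\geq2$ be a small integer bounding both initial widths. The widths $\operatorname{wd}(x)$ and $\operatorname{wd}(y)$ never exceed $\Delta$, and $\operatorname{wd}(y)$ shrinks by a factor of at least $4/3$ per round. So there are $O(\log\Delta)$ rounds. Moreover,

$$|k|\operatorname{wd}(y)\le\operatorname{wd}(x)+\operatorname{wd}(x-ky)\le2\Delta,$$

so $|k|\le\Delta$. The accumulated change of coordinates therefore stays small.

*Optimization.* The values of $f$ on $P\cap\mathbb Z^2$ are small integers. Binary search on $\omega$ detects infeasibility or finds the optimal value. Adding bounds on the variables keeps $f$ W-free, so binary search on $x$ and then on $y$ finds a minimizer. ∎

## 4 Homogeneous Case

**Proof of Theorem 1, part 2.** We cover the feasible points by sectors on which $f$ is W-free. Constants are W-free, so let $d\ge1$.

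By Euler's identity, $f(\tau+\cdot)$ is homogeneous if and only if $(z-\tau)\cdot\nabla f(z)=d\,f(z)$ identically. This is a rational linear system in $\tau$, so we can compute a rational solution. To describe the sectors, let $(x,y)$ denote the coordinates of $z-\tau$. It suffices to treat the quarter-plane $|y|\le x$, since the other three are its rotations by right angles.

Since $P$ is bounded, we can compute a small integer $N$ such that each feasible point with $x>0$ has a slope $y/x$ of denominator at most $N$. Write $f=x^dq(y/x)$ and $\varphi=\operatorname{sgn}(q)\,|q|^{1/d}$. Wherever $q\ne0$,

$$\varphi''=d^{-2}\operatorname{sgn}(q)\,|q|^{1/d-2}E,\qquad E=d\,qq''-(d-1)(q')^2.$$

Take the real zeros of $q$, and those of $E$ unless $E\equiv0$. Enclose each in a rational open interval of length less than $1/N^2$. Such an interval contains at most one fraction of denominator at most $N$, which continued fractions find in polynomial time [13, Chapter 6]. Remove these intervals from $[-1,1]$, and put back the fractions found in $[-1,1]$ as one-point intervals.

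We obtain $O(d)$ closed intervals $I$, on each of which $\varphi$ is convex or concave. The sectors $\{(x,\theta x):x\ge0,\ \theta\in I\}$ cover the feasible points of the quarter-plane.

On each sector, the perspective $\psi=x\,\varphi(y/x)$, extended by 0 at the apex, is convex or concave along with $\varphi$. Since $f=\operatorname{sgn}(\psi)|\psi|^d$ is an increasing function of $\psi$, it is quasi-convex or quasi-concave there, and hence W-free. Apply Theorem 2 to the intersection of $P$ with each sector, and take the best solution. ∎

## 5 Cubic Minimization (Bounded)

**Corollary 7.** *If $d\le3$ and $P$ is bounded, then (1) can be solved in polynomial time.*

*Proof.* Suppose that five points formed a W, and let $\gamma$ lie strictly between the two sides of the defining inequality. Then $f-\gamma$ would change sign four times on a line, which is impossible in degree at most three. So Theorem 2 applies. ∎

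## 6 Cubic Minimization (Unbounded)

We may assume $1\le d\le3$, since a constant objective can be replaced by $x^2+y^2$. The reduction to the bounded case rests on the following lemma.

**Lemma 8 (Quadrant).** *Let $g\in\mathbb Z[s,t]$ have degree $d\in\{1,2,3\}$, and let its part $h$ of degree $d$ be positive for $s>0$, $t\ge0$. Then there is an integer $M\geq0$, of size polynomial in the size of $g$, such that either*

- *$g(M,t)\to-\infty$ as $t\to\infty$, or*
- *$g(s,t)>g(0,0)$ for all $s>M$ and $t\ge0$.*

*Proof.* Order monomials by their power of $t$, breaking ties by their power of $s$. Let $m$ be the leading term of $g$. If $m$ does not involve $t$, then $g\in\mathbb Z[s]$ and $m=h$.

Suppose that $m$ has a negative coefficient. Then it involves $t$. The coefficient in $g$ of the highest power of $t$ is a polynomial in $s$, and it is negative beyond its Cauchy root bound. This gives the first alternative.

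Now let $m$ have a positive coefficient. It suffices to show that $s$ is bounded on the set $Y=\{(s,t)\in\mathbb R_+^2:g(s,t)\le g(0,0)\}$, because Fact 3 then bounds the size of its supremum.

Suppose that $s\to\infty$ along a sequence in $Y$. Then $t/s\to\infty$, since on a subsequence with $t/s\to\lambda<\infty$ we would have $g/s^d\to h(1,\lambda)>0$. So $h$ is asymptotic to its own leading term, and eventually $h\ge\varepsilon s^d$ for some $\varepsilon>0$.

The terms of $g-h$ that do not involve $t$ are therefore $o(h)$. The remaining terms are constant multiples of $t$, $st$ and $t^2$. Since $s\to\infty$ and $t/s\to\infty$, each of these three monomials is negligible compared with every higher monomial in our order.

If $m$ is a term of $h$, the remaining terms thus sum to $o(m)=o(h)$. If it is not, they sum to $(1+o(1))m>0$. In both cases $g\ge(1-o(1))h\to\infty$, contradicting the definition of $Y$. ∎

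**Lemma 9 (Bounding box).** *In polynomial time we can compute an integer $R$ and a finite set $V\subseteq\operatorname{rec}(P)\cap\mathbb Z^2$ such that, with $B=P\cap\mathbb Z^2\cap[-R,R]^2$, at least one of the following holds:*

- (a) *$f(p+tv)\to-\infty$ for some $p\in B$ and $v\in V$;*
- (b) *for every $z\in P\cap\mathbb Z^2$ there is $z'\in B$ with $f(z')\le f(z)$.*

*Proof.* We may assume $P\ne\emptyset$. Write $P=P_0+C$, where $P_0$ is a polytope with small vertices and $C=\operatorname{rec}(P)$. Cover $C$ by cones $\{su+tv:s,t\ge0\}$ with small integer generators $u,v\in C$. For any such cover, rounding $s$ and $t$ down shows that each feasible point has the form

$$z=p+su+tv,\qquad s,t\in\mathbb Z_+,\quad p\in P\cap\mathbb Z^2\text{ small}.\tag{2}$$

We take $R$ large enough to bound all the small points that occur below. Their bounds depend only on the input length.

Let $h$ be the part of $f$ of degree $d$. Suppose first that $h$ is negative somewhere on $C$. Applying Fact 3 to the segments $[u,v]$ and clearing denominators, we find a small integer $r\in C$ with $h(r)<0$. Put $V=\{r\}$. If there is a feasible point, then (2) gives a small one and (a) holds. Otherwise (b) is vacuous.

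Now suppose that $h\ge0$ on $C$. We choose the cover so that each cone satisfies

$$u=0,\qquad\text{or}\qquad h(su+tv)>0\ \text{ for all } s>0,\ t\ge0.\tag{3}$$

If $\dim C\le1$, we can take $u=0$. If $\dim C=2$, any nonzero interior point of $C$ at which $h$ vanishes lies on a repeated linear factor of $h$. Since $d\le3$, there is at most one such factor. It therefore equals its conjugates, so it is rational and small.

Cut $C$ along this line, if there is one, and along the coordinate axes. Each piece has two small integer generators $v_1,v_2$, and $h>0$ in its interior. Splitting it into the cones with $(u,v)=(v_1+v_2,v_1)$ and $(u,v)=(v_1+v_2,v_2)$ gives (3). In all cases, let $V$ be the set of second generators $v$.

Assume that (a) fails, and write a feasible point $z$ as in (2). The polynomial $g(s,t)=f(p+su+tv)$ has small coefficients. If $u=0$, we may take $s=0$. Otherwise Lemma 8 applies to $g$, and its first alternative would give (a) at the point $p+Mu$. So either $f(z)>f(p)$, and we take $z'=p$, or $s$ is small.

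When $s$ is small, the univariate polynomial $g(s,\cdot)$ has small coefficients. Because (a) fails at $p+su$, it is constant or has a positive leading coefficient. By Cauchy's bound, it attains its minimum over $\mathbb Z_+$ at a small $t'$. Take $z'=p+su+t'v$. ∎

**Proof of Theorem 1, part 1.** Compute $R$ and $V$. Compute also a small integer $H\geq1$ that bounds the absolute values of the coefficients of all the polynomials $t\mapsto f(p+tv)$ with $p\in B$ and $v\in V$. Put $T=4H+1$.

If such a polynomial is constant, its value is at least $-H$. Otherwise its value at $T$ has the sign of its leading coefficient, and has absolute value at least $T-3H>H$. Hence

$$f(p+tv)\to-\infty\iff f(p+Tv)<-H.$$

For each $v\in V$, use Corollary 7 to minimize the polynomial $p\mapsto f(p+Tv)$, of degree at most three, over $B$. If some minimum is below $-H$, return the corresponding $p$ and $v$.

Otherwise (a) fails, so (b) holds. Minimize $f$ over $B$ by Corollary 7. If $B$ is empty, then (1) is infeasible. If not, the point found is a minimizer of (1). ∎

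## 7 Open Questions

- Does Theorem 2 hold in every fixed dimension? Lemmas 4 and 5 carry over, but our proof of Lemma 6 is planar.
- For homogeneous $f$ of fixed degree $d\geq4$ and unbounded $P\subseteq\mathbb R^2$, how hard is it to compute the optimal value? Part 3 of Theorem 1 only rules out writing a minimizer in binary in polynomial time.
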